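# Inference on average welfare from short panels: sharp first-stage rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted average welfare in a dynamic discrete choice model with known bounded utility and a high-dimensional state. Each of $N$ agents is observed for a fixed number $T$ of transitions. Let $f_N$, $p_N$ and $\lambda_N$ be the first-stage errors in the transition density, the choice probabilities and the dual weight. The usual conditions for root-$N$ inference are $p_N=o(N^{-1/4})$ and $\lambda_Nf_N=o(N^{-1/2})$. In stationary logit models with transition densities bounded above and away from zero, we weaken the second condition to $\lambda_Nf_N^{T}=o(N^{-1/2})$. If the state also contains permanent characteristics, the exponent is $k=\lceil T/2\rceil$, with $f_N$ and $\lambda_N$ measured in $L^{k+1}$. If moreover the time-varying part of the state takes a fixed finite number of values, $f_N^{k+1}=o(N^{-1/2})$ alone suffices. Minimax lower bounds show that these exponents cannot be raised when only error bounds for the first stage are known.

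## 1 Set-Up

### 1.1 Motivating examples

Let $V$ be the value function of a forward-looking agent, let $x_0$ be her initial state, and let $w$ be a known weight. The target is

$$\theta_0=\mathbb E\,w(x_0)V(x_0). \tag{1}$$

A constant weight gives mean welfare. An indicator gives the contribution of one group. A ratio of two state densities, less one, gives the welfare effect of moving from one distribution of states to the other.

The agent chooses $a\in\{1,\dots,J\}$, receives $u(x,a)+\epsilon(a)$, and discounts by $\beta\in(0,1)$. The shock vectors are i.i.d. over time, with a finite mean and an everywhere positive density. They satisfy the usual conditional independence assumption (Aguirregabiria and Mira, 2002). We take $u$, $\beta$ and the shock distribution as known. With $G(v)=\mathbb E\max_a(v_a+\epsilon(a))$, the value function and the vector $p(x)$ of conditional choice probabilities (CCPs) solve

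$$v(x,a)=u(x,a)+\beta\,\mathbb E[V(x')\mid x,a],\qquad V(x)=G(v(x,\cdot)),\qquad p(x)=\nabla G(v(x,\cdot)). \tag{2}$$

The transition law $f(x'|x,a)$ is unknown, and the dimension of $x$ is unrestricted. We observe $N$ independent copies of

$$z=(x_0,a_0,x_1,\dots,a_{T-1},x_T),$$

where $T\ge1$ is fixed. Throughout, $k=\lceil T/2\rceil$.

Chernozhukov, Newey and Semenova (2019), henceforth CNS, study the case $T=1$. Their first stage consists of $p$, $f$ and a dual weight $\lambda$, estimated with errors $p_N$, $f_N$ and $\lambda_N$. Their Theorem 2 states asymptotic linearity under stationarity and rate conditions that include

$$p_N^2+\lambda_Nf_N=o(N^{-1/2}). \tag{3}$$

The revised paper (Chernozhukov, Newey and Semenova, 2025) estimates $V$ directly. Like Adusumilli and Eckardt (2019), Kallus and Uehara (2022) and van der Laan, Bibaut and Kallus (2025), it uses a first-order correction, so the remainder is of second order in the first-stage errors.

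We determine what replaces (3) for every $T$. The table gives the answer for stationary logit models with densities bounded above and away from zero. The last column is the resulting requirement on $\widehat f$ when $\lambda$ is computed from $\widehat f$. In the last two rows, $f_N$ and $\lambda_N$ are $L^{k+1}$ errors.

| Setting | Must be $o(N^{-1/2})$ | Transition rate |
|---|---|---|
| CNS | $p_N^2+\lambda_Nf_N$ | $o(N^{-1/4})$ |
| No permanent state component | $p_N^2+\lambda_Nf_N^{T}$ | $o(N^{-1/(2T+2)})$ |
| Arbitrary permanent component | $p_N^2+\lambda_Nf_N^{k}$ | $o(N^{-1/(2k+2)})$ |
| Same, with a finite time-varying component | $f_N^{k+1}$ | $o(N^{-1/(2k+2)})$ |

Theorem 4 gives matching lower bounds. It also shows that (3) is sharp at $T=1$ when $p_N,\lambda_N\le f_N$. Without further structure, the extra periods are therefore necessary. Theorems 1 and 2 give the upper bounds under high-level conditions that require neither stationarity nor logit shocks.

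The closest earlier work is Shi, Wan, Chernozhukov and Song (2021), who reduce bias by repeatedly correcting the value function. Iteration (7) below is their idea. Their theorems assume a bounded conditional density ratio that contains the term $1\{x=y\}/\Pr(x_0=y)$. This term is bounded only if the number of states is bounded, and it is undefined for a continuous state. We separate the point mass from the rest of the kernel, as Blier, Tallec and Ollivier (2021) do, and handle it with consecutive observations on one agent. This is why the attainable order depends on $T$.

Higher-order orthogonality is due to Robins et al. (2008) and Mackey, Syrgkanis and Zadik (2018). The corrections of Robins et al. (2008) and Chernozhukov and Shi (2026) use a linear space that approximates the first-stage error. Those of Bonhomme, Jochmans, Newey and Weidner (2026) use a finite-dimensional nuisance parameter. Theorems 1 and 2 need neither. Our lower bounds use the structure-agnostic formulation of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024), who treat static problems.

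### 1.2 Orthogonality with respect to the CCP

By Hotz and Miller (1993), $p=\nabla G(v)$ determines $v$ up to an additive constant. Hence $\psi_a(p):=G(v)-v_a$ is a known function of $p$ (Arcidiacono and Miller, 2011). In the logit model, $\psi_a(p)=\gamma_E-\log p_a$, where $\gamma_E$ is Euler's constant.

Write $P\phi(x)=\mathbb E[\phi(x_1)\mid x_0=x]$. Define the pseudo-reward $Y_t$ and its error $D$ by

$$Y_t=u(x_t,a_t)+\psi_{a_t}(\widehat p(x_t)),\qquad \zeta(x):=\mathbb E[Y_t\mid x_t=x]=(I-\beta P)V(x)+D(x). \tag{4}$$

Lemma 6 shows that $D$ is quadratic in $\widehat p-p$. This is a version of the zero-derivative property of Aguirregabiria and Mira (2002). Given an estimate $\widehat V$, let

$$\delta_t=Y_t+\beta\widehat V(x_{t+1})-\widehat V(x_t).$$

**Remark 1.** At the true first stage, $\delta_t=\beta\big(V(x_{t+1})-\mathbb E[V(x_{t+1})\mid x_t,a_t]\big)$, so the continuation value is centered at the observed action. Equation (20) of CNS averages over actions using $\widehat p$. We depart from it because that average leaves the term $\beta\,\mathbb E\big[\lambda(x)\sum_a(p_a-\widehat p_a)(x)\,\mathbb E[V(x')|x,a]\big]$, which is linear in the CCP error.

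### 1.3 Higher-order orthogonality with respect to the transition density

Let $\mu$ be the law of $x_0$ and let $\|\cdot\|_q$ be the $L^q(\mu)$ norm. Functions written without an argument inside an expectation are evaluated at $x_0$.

**ASSUMPTION 1 (Boundedness and domination).** We have $|u|,|w|\le C_0$. For every $t\geq0$, the law of $x_t$ is at most $C_0\mu$.

The second part holds under stationarity. By Jensen's inequality, it bounds the norm of $P^t$ on every $L^q(\mu)$, uniformly in $t$. Define

$$S=\sum_{t\ge1}\beta^tP^t,\qquad\text{so that}\qquad (I+S)(I-\beta P)=I.$$

The dual weight $\lambda$ is the bounded function satisfying $\mathbb E[\lambda\phi]=\sum_{t\ge0}\beta^t\,\mathbb E[w(x_0)\phi(x_t)]$ for all bounded $\phi$. Thus

$$\mathbb E[\lambda(I-\beta P)\phi]=\mathbb E[w\phi]. \tag{5}$$

For a candidate value function $U$, the doubly robust population moment is

$$\Theta(U)=\mathbb E\big[wU+\widehat\lambda\{\zeta-(I-\beta P)U\}\big]. \tag{6}$$

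Given an operator $L$ that approximates $S$, set $U_0=\widehat V$ and

$$R_j=\zeta-(I-\beta P)U_j,\qquad U_{j+1}=U_j+(I+L)R_j. \tag{7}$$

Each step contributes one more factor $S-L$ to the bias (Lemma 7). The functions $U_j$ involve the unknown $P$ and cannot be computed. We give two unbiased estimators of $\Theta(U_j)$.

**Correction within agents.** Let $\rho(x,\cdot)$ be the density of $S(x,\cdot)$ with respect to $P(x,\cdot)$. Given an estimate $\widehat\rho$, take

$$L\phi(x)=\mathbb E[\widehat\rho(x_0,x_1)\phi(x_1)\mid x_0=x].$$

Starting from $W_t^0=\widehat V(x_t)$, compute

$$\delta_t^j=Y_t+\beta W_{t+1}^j-W_t^j,\qquad W_t^{j+1}=W_t^j+\delta_t^j+\widehat\rho(x_t,x_{t+1})\,\delta_{t+1}^j.$$

Writing $\widehat\gamma$ for the first-stage estimates, define

$$m^W(z;\widehat\gamma)=w(x_0)W_0^{k-1}+\widehat\lambda(x_0)\delta_0^{k-1}. \tag{8}$$

The variable $W_t^j$ uses periods $t,\dots,t+2j$, so (8) uses $2k-1\le T$ transitions. Let $\widehat\theta^W$ be its sample average.

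**Correction between agents.** Now take

$$L\phi(x)=\int\widehat\ell(x,y)\phi(y)\,\mu(dy).$$

If $S(x,\cdot)$ has a density $\ell(x,\cdot)$ with respect to $\mu$, then $\widehat\ell$ should estimate it. An integral against $\mu$ can be sampled from the initial states of other agents, so applying $L$ uses up no period. The leading moment is

$$m^B(z;\widehat\gamma)=w(x_0)\Big(\widehat V(x_0)+\sum_{t=0}^{T-2}\beta^t\delta_t\Big)+\beta^{T-1}\widehat\lambda(x_0)\delta_{T-1}. \tag{9}$$

Multi-step doubly robust moments of this type appear in Yuan et al. (2021). On its own, (9) still has a second-order bias. To correct it, expand the following polynomial in the noncommuting symbols $P$ and $L$:

$$(I+L)\sum_{j=0}^{T-2}(\beta P-L+\beta PL)^j=\sum_{j=0}^{T-2}\beta^jP^j+\sum_{\mathbf n}c_{\mathbf n}\,P^{n_0}LP^{n_1}\cdots LP^{n_r}. \tag{10}$$

The last sum is over $\mathbf n=(n_0,\dots,n_r)$ with $1\le r\le T-1$ and $\sum_jn_j\le T-2$. The coefficients $c_{\mathbf n}$ depend only on $\beta$ and $T$.

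Take disjoint blocks $I_0,\dots,I_{T-1}$ of $\lfloor N/T\rfloor$ agents each, and let $\mathbb E_{I_j}$ denote the average over block $j$. For each $\mathbf n$, compute

$$\begin{aligned}
\chi_r(x)&=\mathbb E_{I_r}\big[\widehat\ell(x,x_{i0})\,\delta_{i,n_r}\big],\\
\chi_j(x)&=\mathbb E_{I_j}\big[\widehat\ell(x,x_{i0})\,\chi_{j+1}(x_{i,n_j})\big],\qquad j=r-1,\dots,1,\\
A_{\mathbf n}&=\mathbb E_{I_0}\big[(w-\widehat\lambda)(x_{i0})\,\chi_1(x_{i,n_0})+\beta\widehat\lambda(x_{i0})\,\chi_1(x_{i,n_0+1})\big].
\end{aligned}$$

The estimator is

$$\widehat\theta^B=\frac1N\sum_{i=1}^Nm^B(z_i;\widehat\gamma)+\sum_{\mathbf n}c_{\mathbf n}A_{\mathbf n}. \tag{11}$$

It requires $O(N^2)$ evaluations of the first stage. For $T=1$ the last sum is empty. For $T=2$ it is the single double average $A_{(0,0)}$.

### 1.4 Higher-order orthogonality with respect to the CCP

**ASSUMPTION 2 (Stationary logit model with bounded densities).** The state is $x=(g,s)$. The component $g$ is constant over time and has an arbitrary law $Q$. The next value of $s$ has a density $f(s'|x,a)\in[1/C_0,C_0]$ with respect to a known probability measure $\nu$. The shocks are i.i.d. standard Gumbel, the state process is stationary, and $|u|,|w|\le C_0$.

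Suppose in this subsection that $s$ takes finitely many values and $\nu$ is uniform. The permanent component $g$ may still be high-dimensional. In this case the quadratic CCP term can be removed as well.

Let $\Gamma_g(a,s'|s)=\Pr(a_0=a,s_1=s'\mid g,s_0=s)$. These arrays lie in the compact convex set $\mathcal K$ of arrays with unit row sums and entries at least $c_0$, for a small enough $c_0>0$. Any $\Gamma\in\mathcal K$ determines CCPs $p_\Gamma$, a transition matrix $P_\Gamma$, an invariant law $\pi_\Gamma$, and an expectation $\mathbb E_\Gamma$ over stationary paths $(s_0,a_0,\dots,s_T)$. Put

$$\begin{aligned}
\zeta_{g,\Gamma}(s)&=\sum_ap_\Gamma(a|s)\{u(g,s,a)+\psi_a(p_\Gamma(s))\},\\
\Phi_g(\Gamma)&=\sum_s\pi_\Gamma(s)\,w(g,s)\,[(I-\beta P_\Gamma)^{-1}\zeta_{g,\Gamma}](s).
\end{aligned}$$

Then $\theta_0=\mathbb E\,\Phi_g(\Gamma_g)$.

For $\widehat\Gamma\in\mathcal K$, let $Z_{g,\widehat\Gamma}$ be the function of the path with the smallest Euclidean norm among those satisfying

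$$\Gamma\mapsto\mathbb E_\Gamma Z\ \text{ and }\ \Phi_g\ \text{ have the same Taylor polynomial of degree }k\text{ at }\widehat\Gamma. \tag{12}$$

Let $m^F(z;\widehat\gamma)=Z_{g,\widehat\Gamma_g}(s_0,a_0,\dots,s_T)$, and let $\widehat\theta^F$ be its sample average.

Bonhomme, Jochmans and Weidner (2024) match derivatives in this way under an assumed rank condition. Our contribution is to show that $2k-1$ transitions always make (12) solvable (Lemma 8), and that fewer do not suffice in general (Theorem 4).

## 2 Asymptotic Theory

The first stage $\widehat\gamma$ comes from an independent auxiliary sample, on which we condition. Its true value is $\gamma$. For the asymptotic statements, it is enough that the first-stage bounds hold with probability $1-o(1)$. With cross-fitting over a fixed number of folds, the results apply fold by fold.

We take $N\ge T$. Constants $c,C>0$ depend only on $C_0,\beta,J,T$ and, in Theorem 3, on the number of values of $s$. The model may change with $N$.

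**ASSUMPTION 3 (First-stage errors).**

**A.** The vectors $p(x)$ and $\widehat p(x)$ lie in a subset of the range of $\nabla G$ on which $\psi$ is bounded by $C_0$ and is $C_0$-Lipschitz. Also $|V|,|\widehat V|,|\widehat\lambda|\le C_0$, and
$$\|\widehat p-p\|_2\le p_N,\qquad\|\widehat V-V\|_q\le V_N,\qquad\|\widehat\lambda-\lambda\|_q\le\lambda_N.$$

**B.** The density $\rho$ exists, $|\rho|,|\widehat\rho|\le C_0$, and $(\mathbb E|(\widehat\rho-\rho)(x_0,x_1)|^q)^{1/q}\le\rho_N$.

**C.** We have $|\widehat\ell|\le b_N\le C_0N$ and $\sup_y\int|\widehat\ell(x,y)|\,\mu(dx)\le C_0$. For the operator $L$ with kernel $\widehat\ell$, the operator norm of $S-L$ on $L^2(\mu)$ is at most $\ell_N\le C_0$.

For logit shocks, the condition on $\psi$ holds whenever $p$ and $\widehat p$ are bounded away from zero. For each estimator $\widehat\theta$ and its moment $m$, write

$$\mathcal R_N=\Big(\mathbb E\Big[\widehat\theta-\frac1N\sum_{i=1}^Nm(z_i;\gamma)\Big]^2\Big)^{1/2}.$$

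**Theorem 1 (Correction within agents).** *Let Assumptions 1, 3A and 3B hold with $q=k+1$. Then $\mathbb Em^W(z;\gamma)=\theta_0$, and $\widehat\theta^W$ satisfies*

$$\mathcal R_N\le C\big(p_N^2+\lambda_NV_N\rho_N^{k-1}\big)+CN^{-1/2}(p_N+\lambda_N+V_N+\rho_N).$$

**Theorem 2 (Correction between agents).** *Let Assumptions 1, 3A and 3C hold with $q=2$. Then $\mathbb Em^B(z;\gamma)=\theta_0$, and $\widehat\theta^B$ satisfies*

$$\mathcal R_N\le C\big(p_N^2+\lambda_NV_N\ell_N^{T-1}\big)+CN^{-1/2}\big(p_N+\lambda_N+V_N+\sqrt{b_N/N}\big).$$

**Theorem 3 (Finite time-varying component).** *Let Assumption 2 hold, with $s$ taking finitely many values and $\nu$ uniform. Suppose $\widehat\Gamma_g\in\mathcal K$ and $\mathbb E|\widehat\Gamma_g-\Gamma_g|^{k+1}\le\Gamma_N^{k+1}$. Then $m^F$ is well defined, $\mathbb Em^F(z;\gamma)=\theta_0$, and $\widehat\theta^F$ satisfies*

$$\mathcal R_N\le C\,\Gamma_N^{k+1}+CN^{-1/2}\,\Gamma_N.$$

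For $T\ge3$, Theorem 3 allows both the CCPs and the transitions to converge more slowly than $N^{-1/4}$.

The main result is stated in terms of the three first-stage objects used by CNS. Under Assumption 2, consider two cases:

- **Case I.** There is no permanent component. Set $\kappa=T$ and $q=2$.
- **Case II.** A permanent component is allowed. Set $\kappa=k$ and $q=k+1$.

A *design* consists of the state space, $\nu$, $u$, $w$ and three given estimates: a conditional density $\widehat f\in[1/C_0,C_0]$, CCPs $\widehat p\ge1/C_0$, and a weight with $|\widehat\lambda|\le C_0$. For a design, let $\mathcal M$ be the set of models $(Q,f)$ that satisfy Assumption 2 and

$$\max_a\|(\widehat f-f)(\cdot|\cdot,a)\|_{L^q(Q\otimes\nu\otimes\nu)}\le f_N,\qquad\|\widehat p-p\|_2\le p_N,\qquad\|\widehat\lambda-\lambda\|_q\le\lambda_N.$$

**Theorem 4 (Sharp first-stage rates).** *Let $N^{-1/2}\le f_N\le1$ and $C_0\ge\max\{2,(1-\beta)^{-1}\}$. In either case, define*

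$$B_N=(p_N\wedge f_N)^2+(\lambda_N\wedge f_N)\,f_N^{\kappa}.$$

*(a) For every design, there is an estimator such that, uniformly over $\mathcal M$,*

$$\mathcal R_N\le C(B_N+N^{-1/2}f_N),\qquad\big(\mathbb E(\widehat\theta-\theta_0)^2\big)^{1/2}\le C(N^{-1/2}+B_N).$$

*It is $\widehat\theta^B$ in Case I and $\widehat\theta^W$ in Case II.*

*(b) For every $N$ and all such radii, there is a design with $J=2$ and a finite state space such that every estimator $\widehat\theta$ satisfies*

$$\sup_{\mathcal M}\Pr\big(|\widehat\theta-\theta_0|\ge c(N^{-1/2}+B_N)\big)\ge\tfrac14.$$

*(c) In Case II, suppose $s$ takes finitely many values and $\nu$ is uniform. Then $\widehat\theta^F$, computed from $\widehat f$ alone, satisfies $\mathcal R_N\le C(f_N^{k+1}+N^{-1/2}f_N)$, with $C$ as in Theorem 3. If $\lambda_N\ge f_N$, the lower bound in (b) holds with threshold $cf_N^{k+1}$ for a design in which $s$ takes $4k+4$ values.*

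Thus root-$N$ estimation is possible uniformly over designs if and only if $B_N=O(N^{-1/2})$.

**Corollary 5 (Confidence intervals).** *In Theorem 1, 2, 3, 4(a) or 4(c), suppose the stated bound on $\mathcal R_N$ is $o(N^{-1/2})$. Suppose also that $\operatorname{Var}m(z;\gamma)$ is bounded away from zero. Let $\widehat\sigma^2$ be the sample variance of the $m(z_i;\widehat\gamma)$. Then $\widehat\theta$ is asymptotically linear, and $\sqrt N(\widehat\theta-\theta_0)/\widehat\sigma\Rightarrow\mathcal N(0,1)$.*

**Remark 2 (Scope).** Optimality here concerns rates. The asymptotic variances depend on $T$, and we do not claim that they are efficient. The lower bound is a worst case over designs. It does not rule out better rates under smoothness or sparsity restrictions.

## 3 Appendix

**Lemma 6 (Effect of the CCP error).** *Under Assumption 3A, $0\le D(x)\le C|\widehat p(x)-p(x)|^2$. In particular, $\|D\|_1\le Cp_N^2$ and $\|D\|_2\le Cp_N$.*

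*Proof.* Fix $x$ and choose $\widehat v$ with $\nabla G(\widehat v)=\widehat p$. By (2), $\sum_ap_a\{u(x,a)+\psi_a(p)\}=(I-\beta P)V(x)$. Hence, by convexity of $G$,

$$D=p\cdot\{\psi(\widehat p)-\psi(p)\}=G(\widehat v)-G(v)-\nabla G(v)\cdot(\widehat v-v)\ge0.$$

Exchanging $p$ and $\widehat p$ gives $\widehat p\cdot\{\psi(p)-\psi(\widehat p)\}\ge0$. Adding this quantity to $D$ yields $D\le(p-\widehat p)\cdot\{\psi(\widehat p)-\psi(p)\}\le C|\widehat p-p|^2$. ∎

**Lemma 7 (Bias after $j$ corrections).** *Let Assumptions 1 and 3A hold, and let $L$ have norm at most $C$ on $L^1(\mu)$. Put $M=(S-L)(I-\beta P)$. For $0\le j\le T$,*

$$\Big|\Theta(U_j)-\theta_0-\mathbb E\big[(\lambda-\widehat\lambda)(I-\beta P)M^j(\widehat V-V)\big]\Big|\le Cp_N^2.$$

*Proof.* Let $e_j=U_j-V$. By (4), $R_j=D-(I-\beta P)e_j$. Since $(I+S)(I-\beta P)=I$, the recursion (7) gives

$$e_{j+1}=Me_j+(I+L)D.$$

Therefore $\|e_j-M^je_0\|_1\le C\|D\|_1$. By (5) and (6),

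$$\Theta(U_j)-\theta_0=\mathbb E[(\lambda-\widehat\lambda)(I-\beta P)e_j]+\mathbb E[\widehat\lambda D].$$

The functions $\lambda$ and $\widehat\lambda$ are bounded, so Lemma 6 completes the proof. ∎

**Lemma 8 (Solvability of (12)).** *Fix $\widehat\Gamma\in\mathcal K$, and let $\Delta=\Gamma-\widehat\Gamma$ range over arrays with zero row sums. Every polynomial in $\Delta$ of degree at most $k$ is the degree-$k$ Taylor polynomial of $\mathbb E_\Gamma Z$ for some function $Z$ of the first $2k-1$ transitions.*

*Proof.* **Step 1. Linear forms with a prescribed endpoint.** Fix a state $s^*$. For a state $s$ and a function $y$, let

$$\Lambda_{s,y}(\Gamma)=\sum_{a,s',a'}y(a,s',a')\,\Gamma(a,s'|s)\,\Gamma(a',s^*|s').$$

We claim that the differentials at $\widehat\Gamma$ of those $\Lambda_{s,y}$ that vanish at $\widehat\Gamma$ span all linear forms in $\Delta$.

Suppose that all of them annihilate $\Delta$, and put $\bar\Delta=\Delta/\widehat\Gamma$ entrywise. Then there is a function $\tau$ such that

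$$\bar\Delta(a,s'|s)+\bar\Delta(a',s^*|s')=\tau(s)\quad\text{for all }s,a,s',a'.$$

With $e(s')=\bar\Delta(1,s^*|s')$, this gives $\bar\Delta(a,s'|s)=\tau(s)-e(s')$. Taking $(a,s')=(1,s^*)$ shows that $e(s)=\tau(s)-e(s^*)$. Hence

$$\bar\Delta(a,s'|s)=\tau(s)-\tau(s')+e(s^*).$$

The row sums of $\Delta$ vanish, so $\tau-P_{\widehat\Gamma}\tau+e(s^*)=0$. Averaging over $\pi_{\widehat\Gamma}$ gives $e(s^*)=0$. Since $P_{\widehat\Gamma}$ has positive entries, $\tau=P_{\widehat\Gamma}\tau$ forces $\tau$ to be constant. Thus $\Delta=0$, which proves the claim.

**Step 2. Products.** Let $H$ be a homogeneous polynomial of degree $j$, and let $s^*$ be a state. We show that some function $Z_{H,s^*}$ of the first $2j$ transitions vanishes unless $s_{2j}=s^*$ and satisfies

$$\mathbb E_\Gamma Z_{H,s^*}=H(\Delta)+O(|\Delta|^{j+1}).$$

For $j=0$, take $H\cdot1\{s_0=s^*\}/\pi_{\widehat\Gamma}(s^*)$. For the induction step, it suffices to treat the product of a degree-$j$ polynomial $H$ and a linear form. By Step 1, that form is the differential of $\sum_s\Lambda_{s,y_s}$, where each summand vanishes at $\widehat\Gamma$. Take

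$$\sum_sZ_{H,s}\;y_s(a_{2j},s_{2j+1},a_{2j+1})\,1\{s_{2j+2}=s^*\}.$$

By the Markov property, its mean is $\sum_s(\mathbb E_\Gamma Z_{H,s})\Lambda_{s,y_s}(\Gamma)$, which has the required expansion.

**Step 3. Top degree.** If $H$ is homogeneous of degree $k-1$, then

$$Z_{H,s}\big(1\{a_{2k-2}=a,\ s_{2k-1}=s'\}-\widehat\Gamma(a,s'|s)\big)$$

has mean $H(\Delta)\Delta(a,s'|s)+O(|\Delta|^{k+1})$. So every homogeneous polynomial of degree at most $k$ is the leading term of the mean of some function of $2k-1$ transitions. Matching degrees $0,1,\dots,k$ in turn proves the lemma. ∎

**Lemma 9 (First stage implied by $\widehat f$).** *Consider a model in $\mathcal M$. Let $\widetilde V,\widetilde p,\widetilde\lambda,\widetilde\rho$ and, in Case I, $\widetilde\ell$ be the corresponding objects of the stationary logit model with transition density $\widehat f$. They do not depend on $Q$. They and their true counterparts are bounded, and $p,\widetilde p\ge c$. Each has $L^q$ error at most $Cf_N$.*

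*Proof.* Fix $g$, and take norms with respect to $\nu$ or $\nu\otimes\nu$. Let $\eta=\max_a\|(\widehat f-f)(\cdot|g,\cdot,a)\|_q$.

**Step 1. Values and CCPs.** The Bellman equation bounds $V$ and $\widetilde V$ by a constant, so $p,\widetilde p\ge c$. We have

$$\widetilde v_a-v_a=\beta\int\widetilde V(\widehat f-f)\,d\nu+\beta\int(\widetilde V-V)f\,d\nu.$$

Also $\widetilde V-V=\bar p\cdot(\widetilde v-v)$, where $\bar p=\int_0^1\nabla G(v+t(\widetilde v-v))\,dt$ is a probability vector. Thus $\|(I-\beta\bar P)(\widetilde V-V)\|_q\le C\eta$, where $\bar P$ is the Markov kernel with density $\sum_a\bar p_af$.

Every positive power of $\bar P$ has density at most $C_0$, so $(I-\beta\bar P)^{-1}$ has norm at most $C$ on $L^q(\nu)$. It follows that the errors of $\widetilde V$, $\widetilde v$ and $\widetilde p$ are at most $C\eta$.

**Step 2. Discounted transitions.** Let $F=\sum_ap_af$, and let $F_t\in[1/C_0,C_0]$ be its $t$-step density. Step 1 gives $\|\widetilde F-F\|_q\le C\eta$. Composing a kernel on either side with a density bounded by $C_0$ multiplies its $L^q$ norm by at most $C_0$. Telescoping therefore gives $\|\widetilde F_t-F_t\|_q\le Ct\eta$. For $H=\sum_{t\ge1}\beta^tF_t$, we obtain $\|\widetilde H-H\|_q\le C\eta$.

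**Step 3. Invariant densities.** The invariant densities $\pi$ and $\widetilde\pi$ lie in $[1/C_0,C_0]$ and satisfy

$$\widetilde\pi-\pi=\widetilde\pi(\widetilde F-F)+(\widetilde\pi-\pi)F.$$

Since $F\ge1/C_0$ and $\widetilde\pi-\pi$ integrates to zero, the last term has $L^1$ norm at most $(1-1/C_0)\|\widetilde\pi-\pi\|_1$. Hence $\|\widetilde\pi-\pi\|_1\le C\eta$. The same identity and $F\le C_0$ then give $\|\widetilde\pi-\pi\|_q\le C\eta$.

**Step 4. Ratios.** We have

$$\rho=\frac HF,\qquad\ell(s,s')=\frac{H(s,s')}{\pi(s')},\qquad\lambda(s')=w(s')+\frac{\int w(s)\pi(s)H(s,s')\,\nu(ds)}{\pi(s')}.$$

All numerators are bounded and all denominators are at least $1/C_0$, so each error is at most $C\eta$. Now integrate $q$-th powers over $g$. The bounds on $\pi$ and $F$ transfer the result to the norms of Assumption 3. ∎

***Proof of Theorem 1.***

**Step 1. Mean.** Let $\mathcal F_t$ be generated by $(x_0,a_0,\dots,x_t)$. We claim that $\mathbb E[W_t^j|\mathcal F_t]=U_j(x_t)$. This holds for $j=0$. If it holds for $j$ and all $t$, then $\mathbb E[\delta_t^j|\mathcal F_t]=R_j(x_t)$. Conditioning first on $\mathcal F_{t+1}$ gives

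$$\mathbb E[\widehat\rho(x_t,x_{t+1})\delta_{t+1}^j\mid\mathcal F_t]=LR_j(x_t).$$

The claim for $j+1$ follows from (7). Hence $\mathbb Em^W(z;\widehat\gamma)=\Theta(U_{k-1})$.

**Step 2. Bias.** The operator $L$ is bounded on $L^1(\mu)$, because $\widehat\rho$ is bounded. For $1\le j\le k-1$, the inequalities of Jensen and Hölder and Assumption 1 give

$$\|(S-L)\phi\|_{q/(j+1)}\le C\rho_N\|\phi\|_{q/j}.$$

Thus $\|M^{k-1}(\widehat V-V)\|_{q/k}\le CV_N\rho_N^{k-1}$. Since $1/q+k/q=1$, Lemma 7 and Hölder's inequality bound the bias by $C(p_N^2+\lambda_NV_N\rho_N^{k-1})$. Taking $\widehat\gamma=\gamma$ shows that $\mathbb Em^W(z;\gamma)=\theta_0$.

**Step 3. Variance.** The moment is a fixed polynomial in bounded variables, so it is Lipschitz in them. The law of $(x_t,x_{t+1})$ is at most $C_0$ times that of $(x_0,x_1)$. Hence $m^W(z;\widehat\gamma)-m^W(z;\gamma)$ has $L^2$ norm at most $C(p_N+\lambda_N+V_N+\rho_N)$. Averaging over independent agents completes the proof. ∎

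***Proof of Theorem 2.***

**Step 1. Mean.** Define the linear functional

$$\sigma(\phi)=\mathbb E[(w-\widehat\lambda)\phi+\beta\widehat\lambda P\phi]=\mathbb E[(\lambda-\widehat\lambda)(I-\beta P)\phi],$$

where the second equality is (5). By (7), $R_{j+1}=(\beta P-L+\beta PL)R_j$. So $U_{T-1}-\widehat V$ is the left side of (10) applied to $R_0$. Moreover,

$$\Theta(U_{T-1})=\Theta(\widehat V)+\sigma(U_{T-1}-\widehat V).$$

The terms without $L$ telescope:

$$\Theta(\widehat V)+\sum_{j=0}^{T-2}\beta^j\sigma(P^jR_0)=\mathbb E\Big[w\widehat V+\sum_{j=0}^{T-2}\beta^jwP^jR_0+\beta^{T-1}\widehat\lambda P^{T-1}R_0\Big].$$

Since $\mathbb E[\delta_t|x_0]=P^tR_0(x_0)$, this equals $\mathbb Em^B(z;\widehat\gamma)$. Independence of the blocks gives $\mathbb EA_{\mathbf n}=\sigma(P^{n_0}L\cdots LP^{n_r}R_0)$. Therefore $\mathbb E\widehat\theta^B=\Theta(U_{T-1})$.

**Step 2. Bias.** By Assumption 3C, $L$ is bounded on $L^1(\mu)$ and $L^2(\mu)$, and $M$ has $L^2$ operator norm at most $C\ell_N$. Lemma 7 gives

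$$|\mathbb E\widehat\theta^B-\theta_0|\le C(p_N^2+\lambda_NV_N\ell_N^{T-1}).$$

At the true first stage $R_0=0$, so $\mathbb Em^B(z;\gamma)=\theta_0$.

**Step 3. Size of $\chi_j$.** We have $\|\widehat\ell(\cdot,y)\|_2^2\le C_0b_N$ for every $y$. By Lemma 6, $\|R_0\|_2\le C(p_N+V_N)$. The function $\chi_r$ is an average of independent elements of $L^2(\mu)$ with mean $LP^{n_r}R_0$. Since $\delta_t$ is bounded,

$$\mathbb E\|\chi_r\|_2^2\le C(p_N^2+V_N^2+b_N/N). \tag{13}$$

The same argument, conditionally on the later blocks, gives $\mathbb E\|\chi_j\|_2^2\le C(1+b_N/N)\,\mathbb E\|\chi_{j+1}\|_2^2$. Thus (13) holds for every $\chi_j$.

**Step 4. Variance of $A_{\mathbf n}$.** For $1\le j\le r$, put

$$\omega_j(y)=\sigma\big(P^{n_0}L\cdots LP^{n_{j-1}}\widehat\ell(\cdot,y)\big).$$

We have $|\sigma(\phi)|\le C\|\phi\|_1$ and $\|\widehat\ell(\cdot,y)\|_1\le C_0$, so $|\omega_j|\le C$. We also have $|\sigma(\phi)|\le C\lambda_N\|\phi\|_2$ and $\int\omega_j\phi\,d\mu=\sigma(P^{n_0}L\cdots P^{n_{j-1}}L\phi)$. Hence $\|\omega_j\|_2\le C\lambda_N$.

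Reveal the blocks in the order $I_r,I_{r-1},\dots,I_0$. The successive conditional means of $A_{\mathbf n}$ are

$$\mathbb E_{I_r}[\omega_r(x_{i0})\delta_{i,n_r}],\qquad\mathbb E_{I_j}[\omega_j(x_{i0})\chi_{j+1}(x_{i,n_j})]\quad(j=r-1,\dots,1),\qquad A_{\mathbf n}.$$

Given the blocks already revealed, each is an average of i.i.d. terms. The corresponding martingale increments therefore have second moments at most

$$C\lambda_N^2/N,\qquad C\,\mathbb E\|\chi_{j+1}\|_2^2/N,\qquad C\,\mathbb E\|\chi_1\|_2^2/N.$$

Summing and using Step 3,

$$\operatorname{Var}A_{\mathbf n}\le CN^{-1}(p_N^2+\lambda_N^2+V_N^2+b_N/N).$$

**Step 5. Conclusion.** As in Theorem 1, $m^B(z;\widehat\gamma)-m^B(z;\gamma)$ has $L^2$ norm at most $C(p_N+\lambda_N+V_N)$. The sum over $\mathbf n$ has a bounded number of terms. The triangle inequality and Steps 2 and 4 finish the proof. ∎

***Proof of Theorem 3.***

Let $\mathsf J(\widehat\Gamma)$ be the matrix that maps $Z$ to the Taylor coefficients of $\mathbb E_\Gamma Z$ at $\widehat\Gamma$, up to degree $k$. It is smooth in $\widehat\Gamma$ and has full row rank by Lemma 8. Its right inverse $\mathsf J^\top(\mathsf J\mathsf J^\top)^{-1}$ is therefore bounded and Lipschitz on the compact convex set $\mathcal K$.

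The derivatives of $\Phi_g$ up to order $k+1$ are bounded on $\mathcal K$ uniformly in $g$, because $u$ and $w$ are bounded. Hence $Z_{g,\widehat\Gamma}$ exists and is bounded and Lipschitz in $\widehat\Gamma$, uniformly in $g$. By (12) and Taylor's theorem,

$$\big|\mathbb E[m^F(z;\widehat\gamma)\mid g]-\Phi_g(\Gamma_g)\big|\le C|\widehat\Gamma_g-\Gamma_g|^{k+1}.$$

This bounds the bias by $C\Gamma_N^{k+1}$ and shows that it vanishes at $\gamma$. The Lipschitz property bounds the $L^2$ norm of $m^F(z;\widehat\gamma)-m^F(z;\gamma)$ by $C\Gamma_N$. ∎

***Proof of Theorem 4.***

**Step 1. Upper bounds.** Take $\widetilde V$, together with $\widetilde\ell$ in Case I or $\widetilde\rho$ in Case II, from Lemma 9. Use $\widehat p$ if $p_N\le f_N$ and $\widetilde p$ otherwise. Choose between $\widehat\lambda$ and $\widetilde\lambda$ in the same way.

Assumption 3 then holds with a larger constant. The CCP error is at most $C(p_N\wedge f_N)$, the weight error is at most $C(\lambda_N\wedge f_N)$, and $V_N,\rho_N\le Cf_N$. In Case I, $b_N\le C$ and we may take $\ell_N=\|\widetilde\ell-\ell\|_{L^2(\mu\otimes\mu)}\le Cf_N$.

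Theorems 1 and 2 give (a), since the moments are bounded. The arrays built from $\widetilde p$ and $\widehat f$ have $\Gamma_N\le Cf_N$, so Theorem 3 gives the upper bound in (c).

For (b), we treat the three terms of $N^{-1/2}+B_N$ separately and use the design that belongs to the largest. Actions are $a=\pm1$ and $\nu$ is uniform. The state contains a label $\xi\in\{\pm1\}^d$, where $d$ is any integer with

$$d\ge T+2+2\log_2(N(T+1)). \tag{14}$$

By Lemma 10, it suffices to find two models with different $\theta_0$ that generate the same data once the labels are deleted.

**Step 2. A family of chains.** Let $s$ contain a stage $h\in\{0,\dots,n+1\}$ and a sign $b=\pm1$. Let $\phi_j(s)$ be $1\{h=j\}$ times a sign coordinate of $s$, to be specified. Under $\nu$, these functions are orthogonal and have mean zero and second moment $\alpha=1/(n+2)$. For $|\eta_j|\le1/2$, set

$$f(s'|x,a)=1+\sum_{j=0}^n\eta_j\phi_j(s)\phi_{j+1}(s'),\qquad u=\phi_{n+1},\qquad w=\widehat\lambda=\phi_0,\qquad\widehat p=\tfrac12. \tag{15}$$

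The coefficients $\eta_j$ may depend on $g$. The supports of the $\phi_j$ are disjoint, so $f\in[1/2,3/2]$. The measure $\nu$ is invariant. Neither $u$ nor $f$ depends on $a$, so the actions are independent fair coins and $p=\widehat p$.

Given $g$, we have $P\phi_{j+1}=\alpha\eta_j\phi_j$ and $P\phi_0=0$. The adjoint satisfies $P^*\phi_j=\alpha\eta_j\phi_{j+1}$ for $j\le n$, and $P^*\phi_{n+1}=0$. Up to a constant, $V=\sum_t\beta^tP^t\phi_{n+1}$. Also $\lambda=\sum_t\beta^t(P^*)^t\phi_0$. Consequently,

$$\theta_0=\alpha(\alpha\beta)^{n+1}\,\mathbb E\prod_{j=0}^n\eta_j,\qquad|\lambda-\widehat\lambda|\le|\eta_0|. \tag{16}$$

Write $\bar\lambda=\lambda_N\wedge f_N$.

**Step 3. The transition term in Case I.** Take $n=T$ and $s=(h,b,\xi)$. The sign in $\phi_0$ and $\phi_{T+1}$ is $b$, and the sign in $\phi_1,\dots,\phi_T$ is $\xi_1$. Let

$$\widehat f=1,\qquad\eta_0=\pm\bar\lambda/2,\qquad\eta_1=\dots=\eta_T=f_N/2.$$

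Both models belong to $\mathcal M$. By (16), their targets differ by $c\bar\lambda f_N^T$.

The density of a state path is $\prod_{t=0}^{T-1}f(s_{t+1}|s_t)$. Fix all the $(h_t,b_t)$, expand the product, and average over the signs $\xi_{t,1}$. A term survives only if each of these signs occurs an even number of times.

Consider a surviving term other than $1$, and let $t$ be its earliest transition. The state $s_t$ occurs only once, so its sign must be $b_t$. This forces $h_t=0$ and $h_{t+1}=1$. The sign $\xi_{t+1,1}$ must then be cancelled, so the term contains transition $t+1$ and $h_{t+2}=2$. This continues until stage $T+1$ is reached, which takes $T+1$ transitions.

Only $T$ transitions are observed, so no such term exists. With the labels deleted, the data are uniform under both models.

**Step 4. The transition term in Case II.** Take $n=2k$, $s=(h,b)$ and $g=\xi$, with $Q$ uniform. The sign in every $\phi_j$ is $b$. Let $\eta_j=1/2$ for odd $j$, and

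$$\eta_0=\pm\tfrac12\bar\lambda\,\xi_1\cdots\xi_k,\qquad\eta_{2j}=\tfrac12f_N\,\xi_j\quad(1\le j\le k).$$

Let $\widehat f$ be the density (15) with the even-indexed coefficients set to zero. Both models belong to $\mathcal M$. By (16), their targets differ by $c\bar\lambda f_N^k$.

A transition whose probability involves an even-indexed coefficient starts at an even stage and ends at an odd one. Two such transitions cannot be consecutive. Given $g$, the probability of any fixed path therefore involves at most $\lceil T/2\rceil=k$ of the $k+1$ even-indexed coefficients.

Under both models, any $k$ of these coefficients have independent uniform signs. So the path has the same law under both models once $\xi$ is deleted. Here $s$ takes $4k+4$ values, which also proves the lower bound in (c).

**Step 5. The CCP term.** This design has no permanent component, so it is admissible in both cases. Take $s=(b,\xi)$ and

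$$u=b,\qquad w=1,\qquad\widehat f=1,\qquad\widehat p=\tfrac12,\qquad\widehat\lambda=(1-\beta)^{-1}.$$

For $\eta\in\{0,(p_N\wedge f_N)/4\}$ and $\tau=\tanh(\beta\eta)$, let

$$f(s'|s,a)=1+\eta(a\xi_1-\tau)b'.$$

Substitution in (2) shows that $V=b+\theta_0$ and $p_a=(1+a\xi_1\tau)/2$, where

$$(1-\beta)\theta_0=\gamma_E+\log2+\log\cosh(\beta\eta)-\beta\eta\tanh(\beta\eta).$$

Since $\sum_ap_af=1$, the states are i.i.d. uniform and $\lambda=\widehat\lambda$. Also $|f-1|\le2\eta$ and $|p-\widehat p|\le\eta$, so both models belong to $\mathcal M$.

The derivative of $t\tanh t-\log\cosh t$ is $t/\cosh^2t$, which is at least $t/2$ on $[0,1/4]$. The two targets therefore differ by at least $c(p_N\wedge f_N)^2$.

The joint density of $(a,s')$ given $s$ is

$$p_a\,f=\tfrac12\big[1+a\xi_1\{\tau+\eta(1-\tau^2)b'\}\big].$$

Each sign $\xi_{t,1}$ occurs in at most one factor of the path density. Averaging over these signs leaves $2^{-T}$. With the labels deleted, the two models again coincide.

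**Step 6. The sampling term.** In the design of Step 5, compare $f=1$ with $f=1+\eta b'$, where $\eta=\{4N(T+1)\}^{-1/2}\le f_N/2$. Both models have $p=\widehat p$ and $\lambda=\widehat\lambda$, so both belong to $\mathcal M$. Their targets differ by $\eta/(1-\beta)$.

All observed states are independent, so the Kullback–Leibler divergence from the uniform model is at most $N(T+1)\eta^2=1/4$. By Pinsker's inequality, the total variation distance is less than $1/2$. Inequality (17) below completes the proof. ∎

***Proof of Corollary 5.***

The variables $m(z_i;\gamma)$ are i.i.d. and uniformly bounded, with mean $\theta_0$ and variance bounded away from zero. Lyapunov's theorem applies to their average, and $\sqrt N\,\mathcal R_N\to0$.

The assumed rate also forces the $L^2$ bounds on $m(z;\widehat\gamma)-m(z;\gamma)$ obtained above to tend to zero. Since $m(z;\widehat\gamma)$ is bounded, $\widehat\sigma^2-\operatorname{Var}m(z;\gamma)\to0$ in probability. Slutsky's lemma gives the result. ∎

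## 4 Auxiliary statements

We use the standard two-point bound. Let $\mathbb P_+$ and $\mathbb P_-$ be mixtures of laws in $\mathcal M$ whose targets equal $\theta_+$ and $\theta_-$, respectively. Testing according to which of these values is nearer to $\widehat\theta$ gives

$$\sup_{\mathcal M}\Pr\big(|\widehat\theta-\theta_0|\ge|\theta_+-\theta_-|/2\big)\ge\frac{1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)}2. \tag{17}$$

**Lemma 10 (Random relabeling).** *Let the state contain $\xi\in\{\pm1\}^d$, with $d$ as in (14). Suppose $\nu$ is uniform and $u,w,\widehat f,\widehat p,\widehat\lambda$ do not depend on $\xi$. Consider two models in $\mathcal M$, with targets $\theta_+$ and $\theta_-$, such that:*

1. *The sample $O$ with the labels deleted has the same law under both.*
2. *Under each, the last $d-T$ coordinates of the sampled labels are i.i.d. uniform and independent of everything else. A permanent label is counted once per agent.*

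*Then the left side of (17) is at least $1/4$ for every estimator.*

*Proof.* Applying one permutation of $\{\pm1\}^d$ to all labels turns a model in $\mathcal M$ into another model in $\mathcal M$ with the same target. Let $\mathbb P_\pm$ be the mixtures obtained from a uniformly random permutation.

The sample contains $K\le N(T+1)$ labels. Given $O$, they are all distinct with probability at least $1-\binom K2 2^{T-d}$. When they are distinct, their images form a uniform sample without replacement. That sample is within total variation distance $\binom K2 2^{-d}$ of an i.i.d. uniform sample.

Hence each of $\mathbb P_\pm$ is within $K^22^{T-d}\le1/4$ of the law under which the labels are i.i.d. uniform and independent of $O$. This law is the same for both models. So $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$, and (17) applies. ∎
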